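# ON THE LENGTH OF DESCENT PATHS IN PERTURBED LINEAR PROGRAMMING PROBLEMS OF BLOCK STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add independent Laplace noise of scale σ to the costs and right-hand sides of a linear program, and leave its matrix unchanged. For m variables and n inequalities with normals of length at most 1, we prove that *every* simplex pivot rule makes at most $(n+1)^{O(\sqrt m)}(1+\Delta/\sigma^2)$ expected steps while the objective improves by at most Δ. A bound with exponent $O(\sqrt m)$ also holds for edge descent on the Lagrangian function of a block problem, where m counts only the linking constraints. For this we assume bounds on the prices, the matrix entries and the inverse bases of the blocks. If all data receive Gaussian noise, Δ drops out of the bound for ordinary linear programs. With an unchanged matrix the order $\sqrt m$ of the exponent is best possible, and Dantzig's rule can take $2^{\Omega(\sqrt m)}$ steps from a worst starting vertex.

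**1.** We study the problem

$$(C,X)\to\max,\qquad AX=B, \tag{1}$$

$$A^{(1)}X=B^{(1)},\qquad X\ge0, \tag{2}$$

in n variables. It has $m\ge1$ linking constraints (1) and $m_1\ge0$ further equations (2) of special structure. We assume that the combined matrix has rank $d=m+m_1$.

As an alternative to the decomposition method [2], Gol'shtein [1] proposed direct descent on the Lagrangian function of the m prices. His first method, related to that of [3], moves along the edges of the graph of this function. The choice of a descending edge is left open. For $m_1=0$ it is the dual simplex method with an arbitrary pivot rule. No estimate of the number of steps is given in [1].

We estimate this number for randomly perturbed problems, for all rules and all starting vertices at once. Counting vertices gives an exponent proportional to m. Under the scaling assumptions of Theorems 1–3 we obtain an exponent proportional to $\sqrt m$, however large $m_1$ is. Theorems 4 and 5 give lower bounds for perturbations of the costs and right-hand sides.

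**2.** Let G be the set defined by (2). If G is nonempty, put

$$f(\Lambda)=\sup_{X\in G}(C-\Lambda A,X)+(B,\Lambda),\qquad \bar R=\{(\lambda,\Lambda):\lambda\ge f(\Lambda)\}.$$

A *descent path* is a sequence of distinct vertices of $\bar R$ in which consecutive vertices are joined by edges and f does not increase. Its *length* is the number of its vertices. Its *drop* Δ is the total decrease of f. If G is empty, there are no descent paths.

Let $a_j\in\mathbb R^d$ be the columns of the combined matrix, and let $a\ge\max|a_j|$, where $|\cdot|$ is the Euclidean norm. Write

$$\beta=(B,B^{(1)}),\quad Y=(\Lambda,\Pi),\quad s_j(Y)=(a_j,Y)-c_j,\quad D=\{Y:s_j(Y)\ge0\text{ for all }j\}.$$

A *basis* J is a set of d indices with independent columns. It determines the point $Y_J=(\Lambda_J,\Pi_J)$ at which $s_j=0$ for $j\in J$. We call J *feasible* if $Y_J\in D$. Two bases are *adjacent* if they differ in one index. Let $K_J$ be the convex cone of all β for which (2) has a solution supported on J.

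For $m_1=0$, the descent paths are the monotone edge paths of the problem $(B,\Lambda)\to\min$, $\Lambda A\ge C$. This is a general linear program with m variables and n inequalities.

In items 2–6 the matrices are fixed. The components of C and β are independent, and each has a positive density p satisfying

$$|\ln p(s)-\ln p(t)|\le|s-t|/\sigma. \tag{3}$$

An example is an arbitrary number plus Laplace noise of scale σ. Integrating (3), we obtain for each such component c

$$p(t)\le\sigma^{-1}\,\mathsf P(c\le t). \tag{4}$$

Almost surely the following two conditions hold, and we assume them throughout.

- For every Y, the columns with $s_j(Y)=0$ are independent. Hence the vertices of D correspond to the feasible bases, and each feasible basis has at most $d\le n$ feasible neighbours.
- $B^{(1)}$ is not a combination of fewer than $m_1$ columns of $A^{(1)}$. Hence every vertex of G is nondegenerate.

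**Lemma 1.** *A descent path corresponds to a sequence of distinct feasible bases J, with consecutive ones adjacent, such that $\beta\in K_J$ and $f(\Lambda_J)=(\beta,Y_J)$.*

*Proof.* By duality, $f(\Lambda)=\min\{(\beta,Y):Y=(\Lambda,\Pi)\in D\}$. The minimizing Π is unique, because complementary slackness with a nondegenerate optimal vertex of G determines it.

The set $\bar R$ is the image of $D\times[0,\infty)$ under $(Y,t)\mapsto((\beta,Y)+t,\Lambda)$. A bounded face of $\bar R$ lies in the graph of f. Its preimage is therefore a face on which $t=0$ and the map is injective. Thus vertices and bounded edges of $\bar R$ lift to vertices and edges of D. Finally, a point of G that is optimal at $\Lambda_J$ is supported on J, so $\beta\in K_J$. ∎

**3.** Without perturbation, descent paths can be exponentially long, and many classical rules follow such paths [4–6]. For network blocks, f can have exponentially many pieces already when $m=1$ [7]. Particular randomized rules are subexponential in the worst case [8]. Efficient algorithms of other kinds, including a recently announced strongly polynomial one [9], do not bound the classical rules.

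Spielman and Teng [10] proved a polynomial bound under Gaussian perturbation, which was sharpened in [11, 12]. Perturbations that preserve the matrix were studied in [13, 14]. All these bounds concern the shadow vertex rule. To our knowledge, no bound with exponent sublinear in m was known in these models for Dantzig's rule, the steepest-edge rule or the least-index rule.

Our proof starts from an idea used for local search [15, 16]: several linearly independent improvements are unlikely to be small together. A square root in the exponent arises from a related balance in the analysis of the k-means method [17]. Here independent improvements may be separated by very many pivots, so the intervening paths cannot be enumerated. We enumerate instead the places at which a path can leave the neighbourhood of an affine subspace. Condition (3) and translations inside a wide cone are used as in [11, 18].

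The lower bounds use the deformed products of [5] and a cube similar to that of [19]. Choosing the starting point so that random weights nearly cancel is the idea behind the lower bound of Michel and Scott for 3-FLIP [20].

**4.** We begin with a construction that does not involve β. Fix an integer $k\ge1$. Let $\mathcal G$ be a family of feasible bases. Suppose that each $J\in\mathcal G$ has a *radius* $\eta_J>0$, that the radii take at most S values, and that

$$\text{fewer than }k\text{ indices }j\notin J\text{ satisfy }s_j(Y_J)\le2a\eta_J. \tag{5}$$

Call J *close* to an affine subspace E if $\operatorname{dist}(Y_J,E)\le\eta_J$.

A *chain* is a sequence $J_0,\dots,J_k$ in $\mathcal G$ with the following property. For $i\ge1$, let $E_i$ be the affine hull of $Y_{J_0},\dots,Y_{J_{i-1}}$. Then $J_i$ is not close to $E_i$, but it is adjacent to a member of $\mathcal G$ that is close to $E_i$.

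**Lemma 2.** *Put $H=S(n+1)^{2k-2}$.*

*a) At most H members of $\mathcal G$ are close to an affine subspace of dimension less than k.*

*b) At most $(nH)^k$ chains begin at a given basis.*

*c) Suppose that a sequence of $H+1$ distinct members of $\mathcal G$ has consecutive terms adjacent. Then some chain begins at its first term and consists of its terms.*

*Proof.* a) Fix the subspace E and a value η of the radius. For $Z\in E$ put $I(Z)=\{j:s_j(Z)\le a\eta\}$. Since n hyperplanes divide E into at most $\sum_{i<k}\binom ni\le(n+1)^{k-1}$ open cells, there are at most this many sets $I(Z)$. Boundary points add no others: choose one point for each set and increase the threshold slightly.

If $\eta_J=\eta$ and $|Y_J-Z|\le\eta$, then

$$J\subseteq I(Z)\subseteq\{j:s_j(Y_J)\le2a\eta\}.$$

By (5), J is obtained from $I(Z)$ by deleting fewer than k indices. This can be done in at most $(n+1)^{k-1}$ ways. Summing over the S radii proves a).

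b) The subspace $E_i$ has dimension less than k. By a), there are at most $nH$ choices of $J_i$ once the preceding terms are known.

c) Let $J_0$ be the first term, and suppose that $J_0,\dots,J_{i-1}$ have been chosen. The first term is close to $E_i$, and by a) some term is not. Take the earliest such term as $J_i$. Its predecessor in the sequence is close to $E_i$. ∎

**5.** Fix a set $\Omega\subseteq\mathbb R^m$, either a cube or the whole space. Let $\mathcal V$ be the random family of feasible bases with $\Lambda_J\in\Omega$ and $\beta\in K_J$. Choose $V\ge\max(1,\mathsf E|\mathcal V|)$. Suppose that every $K_J$ contains a cube $z+[-1,1]^d$ with $\|z\|_\infty\le\omega$. Take $S=1$, so that $H=(n+1)^{2k-2}$.

**Lemma 3.** *There are a random variable $\xi\ge0$ with $\mathsf E\xi\le2$ and a number $\delta>0$ with*

$$1/\delta\le16kn^3HV^{2/k}(\omega+1)\,a/\sigma^2 \tag{6}$$

*such that almost surely every descent path with prices in Ω and drop Δ has length at most*

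$$2H(1+\xi+\Delta/\delta). \tag{7}$$

*Proof.* Put

$$\eta=\frac{\sigma}{2anV^{1/k}},\qquad\gamma=\frac{\sigma}{n(\omega+1)},\qquad Q=\lceil3nHV^{1/k}\rceil,\qquad\delta=\frac{\gamma\eta}{2kQ}.$$

Since $Q\le4nHV^{1/k}$, inequality (6) holds. Let $\mathcal G$ consist of all feasible bases that satisfy (5) with radius η. This family and its chains depend only on C.

First we count $\mathcal V\setminus\mathcal G$. Fix J, and condition on β and on the costs $c_j$, $j\in J$. This determines $Y_J$. Feasibility then imposes the separate conditions $c_j\le(a_j,Y_J)$, $j\notin J$. Given these conditions, the numbers $s_j(Y_J)$ are independent, and by (4) their densities are at most $1/\sigma$. So (5) fails with conditional probability at most $(2an\eta/\sigma)^k=1/V$. Summing over J gives

$$\mathsf E|\mathcal V\setminus\mathcal G|\le1. \tag{8}$$

Next fix C and a chain, and put $g_i=Y_{J_i}-Y_{J_0}$. Call the chain *flat* if β belongs to

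$$F=\{\beta:|(\beta,g_i)|\le\delta,\ i=1,\dots,k\}.$$

We claim that, for $K=K_{J_0}$,

$$\mathsf P(\beta\in K\cap F)\le3Q^{-k}\,\mathsf P(\beta\in K). \tag{9}$$

Orthonormalize $g_1,\dots,g_k$ in this order to obtain $e_1,\dots,e_k$. Then $(g_i,e_l)=0$ for $l>i$, and $(g_i,e_i)>\eta$ by the definition of a chain. For $t\in\{0,\dots,Q-1\}^k$ put

$$v_t=\gamma\Big(z+\frac1{kQ}\sum_{l}t_le_l\Big).$$

We have $v_t\in K$ and $\|v_t\|_1\le\sigma$. Hence $(K\cap F)+v_t$ lies in K, and by (3) it has at least one third of the probability of $K\cap F$. If i is the first position at which t and t′ differ, then

$$|(g_i,v_t-v_{t'})|=\frac{\gamma}{kQ}\,|t_i-t_i'|\,(g_i,e_i)>2\delta.$$

The $Q^k$ translates are therefore disjoint, which proves (9).

By (9), Lemma 2b and the independence of C and β, the expected number of members of $\mathcal V$ at which a flat chain begins is at most

$$3(nH/Q)^k\,\mathsf E|\mathcal V|\le1.$$

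Call these bases and the members of $\mathcal V\setminus\mathcal G$ *exceptional*, and let ξ be their number. With (8) we get $\mathsf E\xi\le2$.

By Lemma 1, the bases of the path belong to $\mathcal V$. Cut the path into disjoint groups of $H+1$ consecutive vertices and a shorter remainder. At most ξ groups contain an exceptional basis. Every other group contains a chain by Lemma 2c, and this chain is not flat. So f decreases by more than δ within the group, and there are at most $\Delta/\delta$ such groups. This gives (7). ∎

**6.** It remains to estimate V with an exponent that does not depend on $m_1$. Let $N\ge\max(2,n,1/\sigma)$, and impose the following condition.

**(N)** The entries of A, of $A^{(1)}$, and of the inverses of all nonsingular $m_1\times m_1$ submatrices of $A^{(1)}$ are at most N in absolute value.

The requirements on $A^{(1)}$ hold for every totally unimodular matrix, in particular for transportation matrices. They also hold for block-diagonal integer matrices in which each block has subdeterminants at most N in absolute value.

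**Lemma 4.** *Under (N), for $\Omega=[-N,N]^m$ one may take $V=N^{10m}$ and $\omega=N^4$.*

*Proof.* Every basis J contains a set T of $m_1$ indices with $A^{(1)}_T$ nonsingular. The vector $z=(0,N^2A^{(1)}_T\mathbf 1)$ satisfies $z+[-1,1]^d\subseteq K_J$ and $\|z\|_\infty\le N^4$.

Now condition on β, and let $\mathcal T$ be the family of supports of the vertices of G. Every $J\in\mathcal V$ has the form $T\cup I$ with $T\in\mathcal T$ and $|I|=m$. For fixed T and $j\notin T$ put

$$t_j=(A_T^{(1)})^{-1}A_j^{(1)},\qquad\tilde a_j=A_j-A_Tt_j,\qquad\tau_j(\Lambda)=(\Lambda,\tilde a_j)+(c_T,t_j).$$

By (N), $|\tilde a_j|\le N^6$. After Π is eliminated by the equations indexed by T, we have $s_j=\tau_j(\Lambda)-c_j$.

Condition also on $c_T$, and make the change of variables $c_j=\tau_j(\Lambda)$, $j\in I$. The probability that J is feasible and $\Lambda_J\in\Omega$ becomes

$$|\det(\tilde a_j)_{j\in I}|\int_\Omega\prod_{j\in I}p_j(\tau_j(\Lambda))\prod_{j\notin J}\mathsf P(c_j\le\tau_j(\Lambda))\,d\Lambda.$$

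Apply (4) and Hadamard's inequality, and average over $c_T$. The result is at most

$$(N^6/\sigma)^m\int_\Omega\mathsf P\big(c_j\le\tau_j(\Lambda)\text{ for all }j\notin T\big)\,d\Lambda.$$

The event under the integral says that the vertex with support T maximizes $(C-\Lambda A,X)$ on G. For fixed Λ, almost surely at most one vertex does so. Hence the sum of the integrands over $\mathcal T$ is at most 1. For each T there are at most $n^m$ sets I, so

$$\mathsf E|\mathcal V|\le(n\cdot N^6\sigma^{-1}\cdot2N)^m\le N^{10m}.\qquad∎$$

**Theorem 1.** *Assume (3) and (N). There is a random variable W with*

$$\mathsf EW\le N^{50\sqrt m}$$

*such that almost surely every descent path with prices in $[-N,N]^m$ and drop Δ has length at most $W(1+\Delta)$.*

*Proof.* Apply Lemmas 3 and 4 with $k=\lceil\sqrt m\rceil$ and $a=N^2$, and put $W=2H(1+\xi+1/\delta)$. Here $H\le N^{4\sqrt m}$ and $V^{2/k}\le N^{20\sqrt m}$. By (6), $\mathsf EW\le N^{28\sqrt m+19}$. ∎

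The prices can be bounded by the usual interior condition. If $A(G)$ contains the ball of radius r about B and $|(C,X)|\le M$ on G, then $f(\Lambda)\ge r|\Lambda|-M$. A descent path from $\Lambda_0$ then stays in the ball of radius $(f(\Lambda_0)+M)/r$.

**Theorem 2.** *Assume (3), and let $m_1=0$. Let A be any matrix of rank m whose columns have length at most a. There is a random variable W with*

$$\mathsf EW\le38(n+1)^{6\sqrt m+4}$$

*such that almost surely every descent path with drop Δ has length at most $W(1+a\Delta/\sigma^2)$.*

*Proof.* In Lemma 3 take $\Omega=\mathbb R^m$, $V=n^m$, $\omega=0$ and $k=\lceil\sqrt m\rceil$. Put $W=2H(1+\xi+\sigma^2/(a\delta))$. Then

$$\mathsf EW\le6H+32kn^3H^2n^{2m/k}\le38(n+1)^{4k+2m/k}.\qquad∎$$

Both theorems extend, in probability, to independent components with unimodal densities bounded by $1/\sigma_0$, such as uniform or normal ones. Fix $0<\alpha<1/2$ and add Laplace noise of scale $\sigma=\alpha\sigma_0/(2n)$. The new densities satisfy (3). Each law changes by at most $\sigma/\sigma_0$ in total variation, so the joint law changes by at most α. By Markov's inequality, the conclusions for this σ hold for the original data with probability at least $1-2\alpha$, with W replaced by $1/\alpha$ times the bound on its expectation.

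**7.** If the matrix of an ordinary linear program is perturbed too, no restriction on the drop is needed.

**Theorem 3.** *Let $m_1=0$. Let all entries of A, B, C be independent normal variables with means in $[-1,1]$ and standard deviation $\sigma\le1$. Then the longest descent path has expected length at most $(n+1)^{O(\sqrt m)}\sigma^{-3}$.*

*Proof.* Put $V=(n+1)^m$ and $k=\lceil\sqrt m\rceil$. No path is longer than V, so we may discard events of total probability $O(1/V)$.

We may thus assume that all entries are bounded in absolute value by a number $L\ge1$ with $L=O(n)$, and we put $a=\sqrt mL$. We may also assume that in every basis each column has distance at least $\sigma/(mV^2)$ from the span of the preceding ones. Let $\nu_J$ be the least of the numbers $1,2,4,\dots$ that is at least $\|\Lambda_J\|_\infty$. By Cramer's rule, $\nu_J<2^S$ for a fixed integer $S\ge n$ with $S=O(n^3+n\ln(1/\sigma))$.

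Put $\varepsilon=\sigma/(nV^{2/k})$. In the original distribution, given the columns and costs in J, the numbers $s_j(Y_J)$, $j\notin J$, are independent and normal. Their standard deviations are at least $\sigma\nu_J/2$. So the probability that some basis has k of them in $[0,\varepsilon\nu_J]$ is at most $V(n\varepsilon/\sigma)^k=1/V$. Outside this event, Lemma 2 applies to the family of all feasible bases, with radii $\eta_J=\varepsilon\nu_J/(2a)$ and $H=S(n+1)^{2k-2}$.

Put $\theta=\sigma/(nHV^{2/k})$, and fix A, C and a chain. Expose $(B,e_1),\dots,(B,e_k)$ in turn, with $g_i$ and $e_i$ as in Lemma 3. The inequalities $|(B,g_i)|\le\theta\eta_{J_i}$ all hold with probability at most $(\theta/\sigma)^k$. There are at most $V(nH)^k$ chains. So, outside an event of probability $1/V$, no chain satisfies all these inequalities.

Consider $H+1$ consecutive vertices of a path, the first with value $f_0$. By Lemma 2c, one of them has a value $f_J$ with $f_0-f_J>\theta\eta_J$. Since $1+|f_J|\le2mL\nu_J$, we get

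$$f_0-f_J>\rho(1+|f_J|),\qquad\rho=\frac{\theta\varepsilon}{4amL}\le1.$$

Thus $\operatorname{sign}(f)\ln(1+|f|)$ decreases by at least $\rho/2$ within the group. Its absolute value is $O(S)$ at every vertex. The length of the path is therefore

$$O(HS/\rho)\le(n+1)^{O(\sqrt m)}S^3\sigma^{-2}\le(n+1)^{O(\sqrt m)}\sigma^{-3}.\qquad∎$$

**8.** We turn to lower bounds, with $m_1=0$. It is convenient to maximize the objective. A *τ-perturbation* changes each objective coefficient and each right-hand side by at most τ.

**Theorem 4.** *Let $k\ge1$ and $q\ge4$ be integers. There is a linear program with $m=40k^2+2k$ variables, $n=(q+4)m/2$ inequalities and matrix entries at most q in absolute value that has the following property. After any τ-perturbation with $\tau=1/(32q^2)$, its feasible set lies in $[-4q^2,4q^2]^m$ and has a strictly monotone edge path with $q^k$ vertices.*

*Proof.* We build the program from *cells*. A cell has two variables u, v, parameters $\mu_1,\dots,\mu_q\in[-\tau,\tau]$, and an input t, which is zero or a variable of an earlier cell. Its $q+4$ inequalities are

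$$v\ge hu-\sum_{g=1}^h(g+\mu_gt)\quad(h=0,\dots,q),\qquad0\le u\le q+1,\qquad v\le3q^2.$$

After perturbation, all variables are at most $4q^2$ in absolute value, so $|\mu_ht|\le1/8$. Lines $h-1$ and h meet at $u=h+\mu_ht+\theta_h$, where $\theta_h$ is a constant with $|\theta_h|\le2\tau$. This abscissa is within $1/4$ of h. The q intersections are therefore the successive breakpoints of the upper envelope of the lines, and they satisfy the other inequalities strictly.

Call these intersections *positions* $1,\dots,q$. In position h,

$$du/dt=\mu_h,\qquad|dv/dt|\le2q\max_g|\mu_g|. \tag{10}$$

Any assignment of positions to the cells gives a nondegenerate vertex. Changing one position by 1 gives an adjacent vertex.

Take k *counting cells* $(u_i,v_i)$ with inputs $u_{i-1}$, where $u_0=0$, and with $\mu_h=(-1)^h\tau$. To each of their $2k$ variables attach $10k$ *correcting cells* that have this variable as input. The correcting cell number $j=0,\dots,10k-1$ has

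$$\mu_h=\varepsilon_j(2h-q-1)/q,\qquad\varepsilon_j=\tau(2/q)^j.$$

The unperturbed objective is $u_k$ plus the sum of the u-variables of all correcting cells.

Fix a perturbation and a counting variable t. Its objective coefficient has error at most $\varepsilon_0$. Fixing correcting cell j in position h, and eliminating its two variables, adds to this coefficient a number that by (10) is within $\tau(1+2q)\varepsilon_j\le\varepsilon_j/q$ of $\mu_h$. Every point of $[-\varepsilon_j,\varepsilon_j]$ is within $\varepsilon_j/q$ of some $\mu_h$. So a suitable position reduces an error of at most $\varepsilon_j$ to one of at most $\varepsilon_{j+1}$.

Fix all correcting cells in this way. On the resulting face the objective is a constant plus $u_k$ plus a linear form in the counting variables with coefficients at most $\varepsilon_{10k}\le\tau q^{-5k}$ in absolute value.

Let the counting cells have positions $h_1,\dots,h_k$, and move along the edge that raises $h_i$ by 1. Per unit increase of $u_i$, the variable $u_k$ changes by

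$$(-1)^{h_{i+1}+\dots+h_k}\,\tau^{k-i},$$

and every counting variable changes by at most q. Since $\tau\ge2q^{-5}$, we have

$$\tau^{k-1}\ge kq^{-5k}>2kq\,\varepsilon_{10k}.$$

Thus raising $h_i$ strictly improves the objective if $h_{i+1}+\dots+h_k$ is even, and lowering it does so if this sum is odd.

By induction on i, there is a path through all $q^i$ states of the first i cells that improves in one direction or the other according to this parity. Indeed, move cell i through its q positions, and in each position traverse the path for the first $i-1$ cells. Each move of cell i reverses the improving direction of that path, so the traversals join up. The case $i=k$ proves the theorem. ∎

**9.** A classical rule can also follow a long path. At each vertex, Dantzig's rule releases the tight inequality that improves the objective fastest per unit of its slack.

**Theorem 5.** *For each $k\ge1$ there is a linear program with $m=4k^2+k$ variables, $2m$ inequalities and matrix entries at most k in absolute value that has the following property. After any τ-perturbation with $\tau=1/(32k^2)$, its feasible set lies in $[-2,2]^m$ and has a vertex from which Dantzig's rule makes at least $2^k-1$ pivots. The least-index rule makes the same first $2^k-1$ pivots.*

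*Proof.* Put $\varepsilon=1/(4k)$, $\mu_j=\varepsilon(2/3)^j$, $u_0=0$ and $z_i=\sum_{j=1}^{4k}\mu_jy_{ij}$. Maximize $u_k$ subject to

$$i(u_i-u_{i-1})\ge0,\qquad i(z_i-u_i-u_{i-1})\ge0\qquad(i=1,\dots,k), \tag{11}$$

and $-1\le y_{ij}\le1$. Number the pairs (11) first, in the order of i.

After perturbation, translate each $u_i$ by at most $i\tau$ so that (11) becomes

$$u_{i-1}\le u_i\le b_i-u_{i-1},\qquad b_i=z_i+\alpha_i,\qquad|\alpha_i|\le2k\tau=\varepsilon/4.$$

Thus $0\le u_i\le b_i\le1$ in the translated variables, which gives the bound on the feasible set.

Any target of absolute value at most $\frac43\varepsilon$ can be approximated by $z_i$ to within $b=\frac43\mu_{4k}$, with every $y_{ij}$ at one of its bounds. To see this, choose the bounds in order, each with the sign of the current remainder. A remainder of at most $\frac43\mu_{j-1}=2\mu_j$ is replaced by one of at most $(1+\tau)\mu_j\le\frac43\mu_j$.

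Since $4^kb+\varepsilon/4\le\frac43\varepsilon$, we can arrange that $|b_i-4^ib|\le b$ for all i. Then $b_1>0$ and $b_i>2b_{i-1}$ for $i\ge2$. Consequently every choice of a tight lower inequality ($h_i=0$) or upper inequality ($h_i=1$) in the pairs (11) gives a nondegenerate vertex.

Let $p_i$ be the parity of $h_i+\dots+h_k$. Releasing the tight inequality of pair i changes each of $u_i,\dots,u_k$ at rate $\pm1/i$. The objective changes at rate

$$\big((-1)^{p_i}+\theta\big)/i,\qquad|\theta|\le k\tau.$$

The absolute values of these rates strictly decrease with i, and all exceed $1/(2k)$. Releasing a bound on $y_{ij}$ gives a rate of at most $\tau+\varepsilon(1+k\tau)<1/(2k)$.

So, while some $p_i$ is zero, both rules switch the first pair with $p_i=0$. This reverses $p_1,\dots,p_i$, and hence adds 1 to the binary number $p_k\dots p_1$. Starting from $h=0$, they make $2^k-1$ such pivots. ∎

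Laplace noise of scale $\sigma=\tau/\ln(4n)$ is a τ-perturbation with probability at least $1/2$. In both examples a, Δ, $1/\sigma$ and the coordinates are then bounded by a fixed power of n. For $q\ge m$, Theorem 4 gives paths of length at least $n^{\sqrt m/13}$. The order $\sqrt m$ of the exponent in Theorems 1 and 2 is therefore exact. For $n=2m$, polynomially bounded a, Δ and $1/\sigma$, and a worst starting vertex, the smoothed complexity of Dantzig's rule lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt m\log m)}$.

The starting vertices in these examples depend on the perturbation. The constructions also rely on an unperturbed matrix, so we do not claim that Theorem 3 is sharp. The upper bounds concern motion along edges, and they do not cover those methods of [1] that cross faces of higher dimension.

## CITED LITERATURE

1. E. G. Gol'shtein, On a general approach to the solution of linear programming problems of block structure, *Dokl. Akad. Nauk SSSR* (1966).
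2. G. B. Dantzig, P. Wolfe, *Operations Res.*, 8, 101 (1960).
3. J. M. Abadie, A. C. Williams, Dual and parametric methods in decomposition, in *Recent Advances in Mathematical Programming*, N. Y., 1963.
4. V. Klee, G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, N. Y., 1972.
5. N. Amenta, G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.*, 223 (1999).
6. A. E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886.
7. P. J. Carstensen, Complexity of some parametric integer and network programming problems, *Math. Programming*, 26 (1983).
8. G. Kalai, *Proc. STOC* (1992); J. Matoušek, M. Sharir, E. Welzl, *Algorithmica*, 16 (1996).
9. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.
10. D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms, *J. ACM*, 51 (2004).
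11. D. Dadush, S. Huiberts, A friendly smoothed analysis of the simplex method, *SIAM J. Comput.*, 49 (2020).
12. E. Bach, S. Huiberts, Optimal smoothed analysis of the simplex method, *Proc. FOCS* (2025).
13. J. A. Kelner, D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, *Proc. STOC* (2006).
14. E. Bach, A. E. Black, S. Huiberts, S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, preprint (2025).
15. M. Etscheid, H. Röglin, Smoothed analysis of local search for the maximum-cut problem, *ACM Trans. Algorithms*, 13 (2017).
16. O. Angel, S. Bubeck, Y. Peres, F. Wei, Local max-cut in smoothed polynomial time, *Proc. STOC* (2017).
17. B. Manthey, H. Röglin, Improved smoothed analysis of the k-means method, *Proc. SODA* (2009).
18. D. Dadush, N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete Comput. Geom.*, 56 (2016).
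19. T. Kitahara, S. Mizuno, Klee–Minty's LP and upper bounds for Dantzig's simplex method, *Oper. Res. Lett.*, 39 (2011).
20. L. Michel, A. Scott, Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut, preprint (2023).
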